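# When Does Offline Optimization Make Online Learning Fast? A Multiscale Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazan and Koren showed that no-regret learning over $N$ experts takes $\widetilde\Theta(\sqrt N)$ time given an offline optimization oracle, and asked what additional structure makes the oracle more useful. The standard sufficient condition is a small, fixed set of synthetic losses that tells all experts apart. We show that the governing quantity is the number $q$ of binary synthetic losses needed to identify an expert *adaptively*, which can be exponentially smaller. (i) Adapting the multiscale boosting recursion of Rajaraman et al. (2026), we give a learner that reaches any constant average regret at oracle cost $q^3\,2^{O(\sqrt{\log N})}$. (ii) For every family of synthetic losses, every learner has cost $\Omega(\sqrt{q/\log N})$. Hence subpolynomial cost is achievable if and only if $q=N^{o(1)}$. (iii) The subpolynomial factor cannot be removed. If the experts are $n$-bit strings and the oracle can optimize subject to a prefix, the optimal cost is $2^{\Theta(\sqrt n)}$, both for online learning and for solving zero-sum games.

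## 1 Introduction

In statistical learning, one call to an optimizer suffices to compete with $N$ hypotheses. Against an adversary the situation is very different. Hazan and Koren (2016) proved that with a black-box optimizer, $\widetilde\Theta(\sqrt N)$ time is necessary and sufficient to make the average regret small. They left open the problem of identifying the properties under which oracle-efficient online learning is possible (see the account in Dudík et al., 2020).

The main general answer is to perturb the optimizer with synthetic losses (Kalai and Vempala, 2005; Syrgkanis et al., 2016; Dudík et al., 2020). This works when the learner has a small *separator*, a fixed set of synthetic losses on which any two experts differ.

Many natural oracles have no small separator. One example is a solver that returns the best completion of a given prefix. Another is a solver that tunes a parameter within a given range. For such oracles, we know of no earlier bound below $\sqrt N$. We therefore ask:

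> *Which ways of steering an offline optimizer remove the polynomial dependence on the number of experts, and what does learning cost when they do?*

Our approach comes from chain-of-thought learning. Rajaraman et al. (2026) learn a $T$-step computation by splitting it recursively. One split gives cost $\sqrt T$, and naive recursion gains nothing further because the work multiplies at each level. They reach $2^{\widetilde O(\sqrt{\log T})}$ by inspecting *every* sub-problem and forwarding only a few, chosen by the learner's current failures. We apply this principle to the set of experts.

### 1.1 Contributions

We call a binary synthetic loss a *probe*. We answer the question, at the resolution of polynomial versus subpolynomial cost, for every family of probes.

**Section 3: Adaptive identification is sufficient.** Suppose $q$ adaptively chosen probes identify any expert. Then our algorithm, `MultiscaleHedge`, has cost $q^3\,2^{O(\sqrt{\log N})}$. A variant needs only black-box access to a membership-query learner, and has a comparable bound on its total running time.

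**Section 4: It is necessary, and the overhead is tight.** Every probe family requires cost $\Omega(\sqrt{q/\log N})$. For prefix constraints, where $q=O(\log N)$, the cost is still $2^{\Omega(\sqrt{\log N})}$. For this family we also determine how regret trades off against cost, up to a logarithmic factor and constants in the exponent.

### 1.2 Organization

Section 2 defines the model and summarizes the results. Sections 3 and 4 state the upper and lower bounds, Section 5 explains the ideas, and Section 6 discusses what remains open. The appendices contain further related work and all proofs.

## 2 Problem Setting and Overview of Results

### 2.1 Preliminaries: Experts, Oracles and Probes

Let $X$ be a set of $N\ge2$ experts, and write $\log$ for $\log_2$. In round $t=1,\dots,T$, the learner picks $x_t\in X$ and suffers loss $\ell_t(x_t)$, where $\ell_t:X\to[0,1]$. Its regret is

$$\mathbb E\sum_{t=1}^T\ell_t(x_t)-\min_{x\in X}\sum_{t=1}^T\ell_t(x).$$

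Losses are fixed in advance unless we say otherwise. The learner also knows a family $\Gamma$ of *probes* $z:X\to\{0,1\}$.

**Definition 2.1 (Oracles).** After round $t$, the learner can access the losses through two oracles.

- $\mathsf{Val}(x,s)$ returns $\ell_s(x)$, for $s\le t$.
- $\mathsf{Opt}(w,\alpha)$ takes real weights and returns a minimizer over $X$ of $\sum_{s\le t}w_s\ell_s(x)+\sum_{z\in\Gamma}\alpha_z z(x)$. Ties are broken arbitrarily.

Our algorithms use only $w_s\in\{0,1\}$, and a negative weight on $z$ is equivalent to a positive weight on $1-z$. So they need only the oracle of Hazan and Koren whenever $z$ and $1-z$ are available as synthetic losses. In classification, a probe is a synthetic point that can be given either label.

**Problem 2.2 (Online learning with probes).** The *cost* of a learner is the sum of its numbers of rounds, oracle calls and distinct probes used. Let $\mathsf C(\Gamma)$ be the least $Q$ for which there are a horizon $T$ and a randomized learner of cost at most $Q$ whose regret is at most $T/4$, for all losses and all valid oracles. Determine $\mathsf C(\Gamma)$.

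Cost is a lower bound on running time. Our algorithms run in time polynomial in their cost bounds, under conditions stated in Section 3.

**Definition 2.3 (Identification complexity).** A *probe tree* is a binary decision tree whose internal nodes query probes. Let $X_v$ be the set of experts that reach node $v$. Define

$$q(\Gamma)=\min_{\text{probe trees}}\ \max_{\text{leaves }v}\ \big(\mathrm{depth}(v)+|X_v|\big).$$

This is the number of membership queries needed to identify an expert when the final candidates may be checked one at a time. It satisfies $\log N\le q(\Gamma)\le N$.

#### 2.1.1 Examples of probe families

1. *No probes.* Here $q=N$. This is the setting of Hazan and Koren.
2. *Coordinates.* Let $X=\{0,1\}^n$ and $z_i(x)=x_i$. These probes form a separator, so the cost is $\mathrm{poly}(n)$ (Dudík et al., 2020).
3. *Prefixes.* Let $X=\{0,1\}^n$, with one probe $\mathbb I(u\text{ is a prefix of }x)$ for each string $u$. Then $q\le n+1$. A separator needs $N/2$ probes, one for each pair of experts that differ only in the last bit.
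4. *Ranges.* Let $X=\{0,\dots,2^n-1\}$, with probes $\mathbb I(x\le u)$. Then $q\le n+1$, while a separator needs $N-1$ probes.

### 2.2 Overview of Results

**Theorem 2.4 (Characterization; informal, see Theorems 3.2 and 4.1).** *For every probe family, with $q=q(\Gamma)$,*

$$\Omega\big(\sqrt{q/\log N}\big)\ \le\ \mathsf C(\Gamma)\ \le\ q^3\cdot2^{O(\sqrt{\log N})}.$$

Thus $\mathsf C(\Gamma)=N^{o(1)}$ if and only if $q=N^{o(1)}$. When $q\ge2^{\sqrt{\log N}}$, the two quantities are polynomially equivalent. Cost $\mathrm{polylog}(N)$ is possible only if $q=\mathrm{polylog}(N)$.

**Theorem 2.5 (Prefixes and ranges; informal, see Theorems 3.2 and 4.2).** *For prefix probes and for range probes, $\mathsf C(\Gamma)=2^{\Theta(\sqrt{\log N})}$.*

**Comparison with existing reductions.** For prefixes and ranges, separator-based methods cost $\Omega(N)$, and the Hazan–Koren algorithm costs $\widetilde O(\sqrt N)$. Theorem 2.5 replaces both bounds by $N^{o(1)}$. It also shows that these oracles are superpolynomially weaker than one that accepts linear perturbations.

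## 3 Learning by Multiscale Recursion

### 3.1 Algorithm Template: Splitting and Forwarding

A *$(K,b)$-hierarchy* is a rooted tree of nonempty sets $X_v\subseteq X$ with the following properties.

- The root is $X$, and each internal node is partitioned by its at most $b$ children.
- All leaves are singletons at level $K$.
- Each set is a singleton or is defined by prescribing the values of at most $q$ probes.

**Lemma 3.1.** *For every integer $L\ge2$, there is a hierarchy with $K=\lceil\log_LN\rceil$ and $b=3qL$.*

Let $p_r$ be the distribution the learner plays in round $r$. For a node $v$ and times $s\le t$, define

$$\mathrm{opt}_{s,t}(v)=\min_{x\in X_v}\sum_{r=s+1}^t\ell_r(x),\qquad R_{s,t}(v)=\sum_{r=s+1}^t\langle p_r,\ell_r\rangle-\mathrm{opt}_{s,t}(v).$$

The learner can compute $\mathrm{opt}_{s,t}(v)$. It calls $\mathsf{Opt}$ with a penalty of $T+1$ for each violated prescription, then makes at most $T$ calls to $\mathsf{Val}$. Singletons need only $\mathsf{Val}$.

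A *task* $(v,s)$ is a commitment to keep $R_{s,t}(v)$ small for all $t\ge s$. A task forwards a small random sample of its children to the next level and watches the others. A watched child is forwarded once the learner has fallen too far behind it.

The parameters are

$$\rho=\frac1{4b},\qquad m=\lceil4b\ln(2KT^3)\rceil,\qquad W=mT^2,$$

$$\eta=\sqrt{\frac{8\ln W}{T}},\qquad \theta_K=\sqrt{\frac{T\ln W}{2}},\qquad\theta_j=2\theta_{j+1}+1\quad(0\le j<K).$$

**Algorithm 1: `MultiscaleHedge`.** The set $S_{j,t}$ holds the nodes of the level-$j$ tasks that start at time $t$. For steps $t=0,\dots,T-1$:

1. Set $S_{0,t}=\{\text{root}\}$ if $t=0$, and $S_{0,t}=\emptyset$ otherwise.
2. For $j=1,\dots,K$:
   - *Sample.* Let $P_{j,t}$ be the set of children of nodes in $S_{j-1,t}$. Put each $u\in P_{j,t}$ in $S_{j,t}$ independently with probability $\rho$. If $u$ is not sampled, start watching $(u,t)$.
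   - *Promote.* For each watched level-$j$ pair $(u,s)$ with $R_{s,t}(u)>\theta_j$, stop watching it and add $u$ to $S_{j,t}$.
   - *Check.* If $\sum_{s\le t}|S_{j,s}|>W$, abort and play a fixed expert from now on.
3. Each level-$K$ task $(\{x\},s)$ contributes weight $\exp(\eta R_{s,t}(\{x\}))$ to $x$. Normalize these weights to obtain $p_{t+1}$, and play $x_{t+1}\sim p_{t+1}$. If there is no such task, play a fixed expert.

### 3.2 Main Result: Adaptive Identification Gives Subpolynomial Overhead

**Theorem 3.2 (Guarantee for `MultiscaleHedge`).** *Let $T,L\ge2$ be integers and $K=\lceil\log_LN\rceil$. On the hierarchy of Lemma 3.1, Algorithm 1 satisfies*

$$\text{regret}\le2^K\Big(\sqrt{\tfrac12T\ln W}+1\Big),\qquad\text{cost}=O\big(Kq^3L^2T^4\log(KT)\big).$$

*In particular, average regret $\varepsilon$ is achievable at cost $q^3\,2^{O(\sqrt{\log N})}\,\varepsilon^{-O(1)}$.*

The running time is polynomial in this bound whenever the children of a node can be listed efficiently. This is immediate for prefixes and ranges. In general, however, Lemma 3.1 uses the sizes $|X_v|$, which may be hard to compute. The next result avoids them at a small price.

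**Theorem 3.3 (Reduction to membership-query learning).** *Suppose a deterministic procedure identifies every expert using at most $q\ge2$ adaptive probes. Count each step of this procedure, each probe evaluation and each oracle call as unit time. Then, given $N$, average regret $\varepsilon$ is achievable in total time*

$$q^{O(1)}\,2^{O(\sqrt{\log N\log q})}\,\varepsilon^{-O(1)}.$$

### 3.3 Applications

**Read-once formulas.** Monotone read-once formulas on $d$ variables are efficiently learnable from membership queries (Angluin et al., 1993), and they have $\log N=O(d\log d)$. Theorem 3.3 therefore gives time $2^{O(\sqrt d\log d)}$ for constant $\varepsilon$.

In contrast, a separator needs $2^d-2$ points. For each nonempty proper $I\subset[d]$, the formulas $\bigwedge_{i\in I}y_i$ and $\bigwedge_{i\in I}y_i\wedge\bigvee_{i\notin I}y_i$ differ only at the indicator vector of $I$.

**Corollary 3.4 (Adaptive adversaries and games).**

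*(a) The regret bound of Theorem 3.2 holds in expectation against adaptive adversaries, with the cost multiplied by $T$.*

*(b) Let $G:X\times Y\to[0,1]$ be a zero-sum game with a payoff oracle. Suppose the row player has $\mathsf{Opt}$ with probes $\Gamma$, and the column player has an ordinary best-response oracle. Then an $\varepsilon$-equilibrium can be found with probability $1-\delta$ at cost $q^3\,2^{O(\sqrt{\log N})}\,\varepsilon^{-O(1)}\log(2|Y|/\delta)$.*

## 4 Lower Bounds

### 4.1 Main Result: Adaptive Identification Is Necessary

**Theorem 4.1.** *For every probe family, $\mathsf C(\Gamma)\ge\frac1{23}\sqrt{q(\Gamma)/\ln(eN)}$.*

For example, singleton probes let the learner exclude or penalize any solutions it has seen. They have $q=N$, so this ability leaves the $\sqrt N$ barrier in place.

### 4.2 Optimality of the Subpolynomial Factor

**Theorem 4.2 (Prefix probes).** *Consider a learner with horizon $T$ and cost at most $Q$ that uses prefix probes on $\{0,1\}^n$. Set*

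$$\lambda=\lceil\log(128Q^3)\rceil,\qquad M=\min\big\{T,\ 2^{\lfloor(n-1)/\lambda\rfloor}-1\big\}.$$

*On some instance with binary losses, its regret is at least $\frac15\sqrt{MT}$. Moreover, $\mathsf C(\Gamma)\ge2^{\sqrt{n/3}-O(1)}$.*

A range probe is a sum of at most $n+1$ prefix probes. So the cost bound transfers to ranges, losing a factor of $n+1$.

**Corollary 4.3 (Regret versus cost).** *There is a constant $c$ such that the following holds for prefix probes whenever $n,T\ge2$ and $(nT)^c\le Q\le2^{n/c}$. The optimal regret at cost $Q$ lies between*

$$\Omega\Big(\min\big\{T,\ 2^{\Omega(n/\log Q)}\sqrt T\big\}\Big)\qquad\text{and}\qquad2^{O(n/\log Q)}\sqrt{T\log Q}.$$

This follows from Theorem 4.2, and from Theorem 3.2 with $L=\lceil Q^{1/4}\rceil$.

**Theorem 4.4 (Games).** *Consider zero-sum games on $\{0,1\}^n\times\{0,1\}^n$ with a payoff oracle, in which both players have best-response oracles with prefix probes. Charge one unit per call, and one per distinct action or probe appearing in an input or in the output. Finding a $\frac14$-optimal strategy with probability $\frac12$ requires cost $2^{\sqrt{n/3}-O(1)}$.*

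## 5 Overview of Analysis Techniques

### 5.1 One Level Gives a Square Root

Hazan and Koren compete with a random sample of experts, and separately track the few leaders that beat the sample. Balancing the two groups gives $\sqrt N$. Constrained optimization lets us treat an entire set $X_v$ as one contestant, which suggests recursing.

### 5.2 Two Obstacles to Recursion

The first obstacle is growth. If each task forwards many children, the number of tasks multiplies at every level. This is the counterpart of the sample blow-up met by Rajaraman et al. (2026).

The second is that we cannot simply sample from the exponential-weights distribution. Suppose the zero-loss strings are those ending in $0^{n/2}$, together with those beginning with a secret $a\in\{0,1\}^{n/2}$. The second group eventually carries about half of the weight, yet the oracle can keep answering from the first. Rajaraman et al. meet a similar obstruction, and they also give up on sampling from the ideal distribution.

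### 5.3 Keeping the Number of Tasks Constant

Each task samples at most $1/4$ of a child on average. Sampling alone therefore shrinks the number of tasks.

To bound promotions, we pool the children of *all* level-$j$ tasks with the same start time. With high probability, one of the $m$ best children in the pool is sampled, and the next level keeps the regret against that child below the threshold. Only better children can then be promoted. So at most $m$ promotions occur for each pair of times, however large the pool is.

Every level thus has at most $W$ tasks. A promoted child is paid for once before promotion and once after, so the regret doubles per level. Balancing $2^K$ against $L=N^{1/K}$ gives $2^{O(\sqrt{\log N})}$.

This pooling argument takes the place of the density-ratio bound for inverted sampling in Rajaraman et al. It loses a constant per level, where theirs loses a polylogarithmic factor.

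### 5.4 Why the Doubling Is Unavoidable

Hide one good child among many decoys, each of which carries a smaller hard instance. The decoys can answer every query until their instance is exhausted. Only then is the hidden child exposed, and it carries a fresh hard instance. Each level doubles the number of hard epochs while using only $O(\log Q)$ bits.

## 6 Discussion

Adaptive identification marks the boundary between polynomial and subpolynomial cost. For prefixes and ranges, the multiscale recursion is optimal up to the constant in the exponent.

### 6.1 Simplifications in the Problem Formulation

**Black-box losses.** The characterization applies to reductions whose only structural knowledge is the probe family. Further structure in the real losses, such as convexity, can make learning easier. Our lower bounds also use adversarial tie-breaking.

**Binary probes.** Perturbation methods can use real-valued synthetic losses. A linear penalty cannot enforce an intermediate value of such a loss, so our hierarchy does not directly extend to them.

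### 6.2 Technical Questions

We do not characterize exactly when the cost is $\mathrm{polylog}(N)$. Coordinates and prefixes have essentially the same $q$ but different costs, so a finer parameter is needed. We have also not optimized the exponents of $q$ and $T$.

## Appendix A: Additional Related Work

**Other routes to oracle efficiency.** One line of work restricts the inputs to be smooth, stochastic or known in advance (Block et al., 2022; Voitovych et al., 2026; Buzaglo and Hazan, 2026; Wu, 2026). Another studies oracle-based learning through combinatorial dimensions of the class (Assos et al., 2023; Kozachinskiy and Steifer, 2024; Attias et al., 2026). We allow arbitrary losses and ask which synthetic losses help.

**Sources of techniques.** The overall recursion follows Rajaraman et al. (2026), although none of their lemmas is used directly. Sampling and then handling the few exceptions appears in Aldous (1983), Clarkson (1995) and Hazan and Koren (2016). Chan (1999) recurses only into sub-problems that beat the current solution.

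The bottom level is the specialists method of Freund et al. (1997), and Corollary 3.4 uses the reduction of Freund and Schapire (1999). Lemma D.1 is a standard splitting argument (cf. Hegedűs, 1995). Hidden subtrees as an obstacle to counting go back to Stockmeyer (1985). The random-label epochs in Appendix E follow Ben-David et al. (2009).

## Appendix B: Analysis of `MultiscaleHedge`

### B.1 Proof of Lemma 3.1

Take an optimal probe tree and delete its empty nodes. Give each leaf its experts as singleton children. Let $n_j=\max\{1,N/L^j\}$, and let level $j$ of the hierarchy consist of the topmost nodes of size at most $n_j$. Each level partitions $X$ and refines the previous one. Level $0$ is the root, and level $K$ consists of singletons.

Fix a level-$j$ node $v$. Call a node in its subtree *large* if its size exceeds $n_{j+1}$. If $v$ is not large, it has one child in the hierarchy.

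Otherwise, each child of $v$ in the hierarchy is a tree child of a large node. Since $|X_v|\le Ln_{j+1}$, any collection of disjoint large nodes has fewer than $L$ members. So there are at most $qL$ large internal nodes, each with at most two children. There are also at most $L$ large leaves of the probe tree, each with at most $q$ children. The total is at most $3qL$. ∎

### B.2 The Regret Invariant

Losses lie in $[0,1]$, and the minimum of a sum is at least the sum of the minima. Hence

$$R_{s,t}(v)\le R_{s,t-1}(v)+1,\qquad R_{s,t}(v)\le R_{s,r}(v)+R_{r,t}(v)\quad(s\le r\le t).\tag{1}$$

**Lemma B.1.** *Suppose Algorithm 1 does not abort in steps $0,\dots,t-1$. Then $R_{s,t}(v)\le\theta_j$ for every level-$j$ task $(v,s)$ with $s<t$.*

*Proof.* We use downward induction on $j$.

For $j=K$, consider $W$ slots. A slot occupied by a task has that task's weight, and an empty slot has weight $1$. A new task has weight $1$, so adding it does not change the total.

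By Hoeffding's lemma,

$$\mathbb E_{x\sim p_r}\,e^{\eta(\langle p_r,\ell_r\rangle-\ell_r(x))}\le e^{\eta^2/8}.$$

So each round multiplies the weight of the occupied slots by at most $e^{\eta^2/8}$. The total weight never exceeds $We^{\eta^2T/8}$, which gives $R_{s,t}(v)\le\ln W/\eta+\eta T/8=\theta_K$.

For $j<K$, we have $R_{s,t}(v)=\max_uR_{s,t}(u)$, where $u$ ranges over the children of $v$. There are three cases.

- If $u$ was sampled at step $s$, then $R_{s,t}(u)\le\theta_{j+1}$ by induction.
- If $(u,s)$ is still watched after step $t-1$, then $R_{s,t-1}(u)\le\theta_{j+1}$. By (1), $R_{s,t}(u)\le\theta_{j+1}+1$.
- If $(u,s)$ was promoted at step $r\le t-1$, then likewise $R_{s,r}(u)\le\theta_{j+1}+1$. Induction gives $R_{r,t}(u)\le\theta_{j+1}$. By (1), $R_{s,t}(u)\le2\theta_{j+1}+1=\theta_j$. ∎

### B.3 The Number of Tasks

**Lemma B.2.** *Algorithm 1 aborts with probability at most $1/T$.*

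*Proof.* We define two kinds of bad events.

First, fix $j$ and $0\le s<t\le T-1$. Order $P_{j,s}$ by increasing $\mathrm{opt}_{s,t}$, breaking ties in a fixed way. The bad event is that $|P_{j,s}|\ge m$ and none of its first $m$ nodes is sampled. The losses are fixed, and $P_{j,s}$ is determined before its coins are flipped. So this event has probability at most $e^{-\rho m}\le1/(2KT^3)$.

Second, read the level-$j$ coins from an i.i.d. sequence. The bad event is that more than $W/2$ of the first $bW$ coins are heads. The mean is $W/4$, so a Chernoff bound gives probability at most $e^{-W/12}\le1/(2KT^3)$.

These events have total probability at most $1/T$. Suppose none occurs, but the algorithm aborts at step $t$ and level $j$. Level $j-1$ has at most $W$ tasks, so at most $bW$ level-$j$ coins have been flipped. Hence at most $W/2$ level-$j$ tasks were sampled.

Now suppose a level-$j$ pair $(u,s)$ is promoted at step $r\le t$, and $|P_{j,s}|\ge m$. Some sampled node $u'$ is among the first $m$ nodes in the order for $(s,r)$. By Lemma B.1,

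$$R_{s,r}(u')\le\theta_j<R_{s,r}(u).$$

So $\mathrm{opt}_{s,r}(u)<\mathrm{opt}_{s,r}(u')$, and $u$ is also among the first $m$ nodes.

Each pair $s<r$ therefore accounts for at most $m$ promotions. This also holds trivially when $|P_{j,s}|<m$. There are at most $mT^2/2=W/2$ promotions in all. Level $j$ thus has at most $W$ tasks, a contradiction. ∎

### B.4 Proof of Theorem 3.2

Without an abort, Lemma B.1 gives $R_{0,T}(\text{root})\le\theta_0=2^K(\theta_K+1)-1$. By Lemma B.2, aborting adds at most $1$ in expectation. This proves the regret bound.

At most $KbW$ pairs are ever watched. Each uses at most $q$ distinct probes and is evaluated at most $T$ times, with at most $T+1$ calls per evaluation. The bottom level uses at most $WT$ calls. The cost is therefore $O(KbW(T^2+q))$. Substituting $b=3qL$ and $W=O(bT^2\log(KT))$ gives the stated bound.

For the last claim, take $L=2^{\lceil\sqrt{\log N}\rceil}$. Then $K\le\lceil\sqrt{\log N}\rceil$ and $\ln W=O(\log(NT))$. A horizon $T=2^{O(\sqrt{\log N})}\varepsilon^{-3}$ suffices. ∎

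### B.5 Proof of Corollary 3.4

Let $\bar p_t$ be the law of $x_t$ under Algorithm 1. It is a deterministic function of $\ell_1,\dots,\ell_{t-1}$. Theorem 3.2 bounds $\sum_t\langle\bar p_t,\ell_t\rangle-\min_x\sum_t\ell_t(x)$ for *every* loss sequence. We can sample from $\bar p_t$ by rerunning the algorithm with fresh coins. Doing so in each round proves (a).

For (b), let the row player minimize, and choose $T$ to give average regret $\varepsilon/2$. In round $t$, let $\hat p_t$ be the empirical distribution of $O(\varepsilon^{-2}\log(2T|Y|/\delta))$ fresh samples from $\bar p_t$. Let $y_t$ be a best response to $\hat p_t$, and set $\ell_t=G(\cdot,y_t)$.

By Hoeffding's inequality, with probability $1-\delta$ we have $|G(\hat p_t,y)-G(\bar p_t,y)|\le\varepsilon/2$ for all $t$ and $y$. Let $\hat p$ be the average of the $\hat p_t$, and let $\hat y$ be uniform over the $y_t$. Then

$$\max_yG(\hat p,y)\le\frac1T\sum_tG(\hat p_t,y_t)\le\frac1T\sum_tG(\bar p_t,y_t)+\frac\varepsilon2\le\min_xG(x,\hat y)+\varepsilon.\qquad∎$$

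## Appendix C: Removing the Need for Counting: Proof of Theorem 3.3

We work directly on the decision tree of the given procedure. It has depth at most $q$, and each nonempty leaf contains one expert. One $\mathsf{Opt}$ call and at most $q$ probe evaluations either find a member of $X_v$ or show that it is empty. We ignore empty nodes.

For integers $L,T\ge2$, set

$$K=\lceil\log_LN\rceil,\qquad\Lambda=\ln(3KT^3),\qquad W=\lceil8\Lambda T^2\rceil,\qquad h=W(q+1)L,$$

$$\rho=\frac1{3KTh},\qquad m=\lceil\Lambda/\rho\rceil,\qquad E=3h+mT^2.$$

**Algorithm.** The learner runs the bottom level of Algorithm 1 with $(K+1)E$ slots and the corresponding learning rate. Its regret against any added expert, from the time of addition, is at most $\gamma_0=\sqrt{T\ln((K+1)E)/2}$. Define $\gamma_k=(q+2)(\gamma_{k-1}+1)$.

Tasks have *grades*. We start with the grade-$K$ task $(\text{root},0)$ and apply the following rules.

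- A grade-$0$ task $(v,s)$ adds one member of $X_v$ to the bottom level.
- A grade-$k$ task $(v,s)$ with $k\ge1$ opens a grade-$k$ *entry* $(v,s)$.
- With probability $\rho$, a newly opened grade-$k$ entry is also *launched* as a grade-$(k-1)$ task.
- A grade-$k$ entry $(u,s)$ is closed at the first step $t$ with $R_{s,t}(u)>\gamma_{k-1}$. Its children are then opened as grade-$k$ entries with start time $t$. If $u$ is a leaf, its expert is added to the bottom level instead.

Each step processes grades $K,\dots,1$ in order. All new entries of a grade are opened before their coins are flipped, and duplicates count separately. The algorithm aborts if a grade exceeds $E$ entries. It therefore never runs out of slots, and its running time is $\mathrm{poly}(q,L,T,K)$.

**Regret.** Consider a time before any abort. Fix a grade-$k$ task $(v,s)$ with $k\ge1$, and an expert $x\in X_v$. The entries along the path to $x$ divide the elapsed time into at most $q+1$ intervals, possibly followed by an interval in which $x$ is in the bottom level.

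The regret against $x$ is at most $\gamma_{k-1}+1$ on each of the former intervals, and at most $\gamma_0$ on the last. Hence $R_{s,t}(v)\le\gamma_k$. The same bound holds for $k=0$ when $|X_v|=1$.

**Aborts.** Call a grade-$k$ entry *heavy* if its set has more than $L^{k-1}$ experts, and *light* otherwise. Each of the following events has probability at most $1/(3T)$.

1. In some grade, one of the first $h$ heavy entries is launched. A union bound gives probability at most $Kh\rho$.
2. In some grade, more than $W$ of the first $E$ entries are launched. Since $\rho E\le W/2$, a Chernoff bound gives probability at most $Ke^{-W/6}$.
3. For some grade and some $s<t$, there are at least $m$ light entries with start time $s$, and none of the $m$ with smallest $\mathrm{opt}_{s,t}$ is launched. This has probability at most $KT^2e^{-\Lambda}$.

Suppose none occurs. We show by downward induction that, up to and including a first abort, grade $k$ has at most $W$ tasks, each with $|X_v|\le L^k$. This holds for $k=K$.

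Assume it for some $k\ge1$. Each grade-$k$ task opens fewer than $L$ heavy entries at each depth. So there are at most $h$ heavy entries, and none is launched. All grade-$(k-1)$ tasks therefore satisfy the size bound and have regret at most $\gamma_{k-1}$.

As in Lemma B.2, a light entry that starts at $s$ and closes at $t$ must beat a launched entry among the best $m$. So at most $mT^2/2$ light entries close. Grade $k$ thus has at most

$$W+2\big(h+mT^2/2\big)\le E$$

entries, of which at most $W$ are launched. This completes the induction and shows that no abort occurs.

The expected regret is at most $\gamma_K+1\le(q+3)^K(\gamma_0+1)$. Taking $L=2^{\lceil\sqrt{\log N\log q}\rceil}$ and solving for $T$ proves the theorem. ∎

## Appendix D: Necessity of Identification: Proof of Theorem 4.1

In Appendices D and E we draw the instance at random, so the bounds hold for some fixed instance by averaging. We may assume that the learner respects its budget whatever answers it receives.

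**Lemma D.1.** *There are an integer $D\ge q(\Gamma)/(2\ln(eN))$ and a set $U\subseteq X$ with $|U|\ge D$ such that every probe $z$ takes a single value $g(z)$ on all but at most $|U|/D$ members of $U$.*

*Proof.* Let $D\ge1$ be the largest integer for which such a set exists. Then every set of more than $D$ experts has a probe whose smaller side holds more than a $1/(D+1)$ fraction of it.

Splitting by such probes gives a tree of depth at most $(D+1)\ln N+1$, with at most $D$ experts per leaf. Hence $q\le(D+1)\ln(eN)\le2D\ln(eN)$. ∎

Since $16\sqrt2<23$, it suffices to show that a learner with $T\le Q\le\sqrt D/16$ has regret greater than $T/4$.

**Instance.** Let $r=\lceil4Q/T\rceil$ and $\nu=r(T+1)\le10Q$. Draw $u_1,\dots,u_\nu$ independently and uniformly from $U$. Give index $i$ the *tier* $\tau(i)=\lceil i/r\rceil-1\in\{0,\dots,T\}$.

Set $\ell_t(x)=0$ if $x=u_i$ for some $i$ with $\tau(i)\ge t$, and $\ell_t(x)=1$ otherwise. The expert $u_\nu$ has zero total loss. Among minimizers, $\mathsf{Opt}$ prefers listed experts in order of index, followed by the other experts in a fixed order.

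**Simulation.** We describe a simulated run in which each index is *hidden* until it is *opened*. The simulator uses the following nominal values.

- Index $i$ has loss $\mathbb I(\tau(i)<s)$ in round $s$. Its value on probe $z$ is $z(u_i)$ if $i$ is open, and $g(z)$ if $i$ is hidden.
- An expert that equals no open entry is treated as unlisted. It has loss $1$ in every round, and its true probe values.

Calls to $\mathsf{Val}$ and the learner's plays are scored with these losses. For a call to $\mathsf{Opt}$, the simulator minimizes the nominal objective over all indices and all experts treated as unlisted, with the tie-breaking above. If index $i$ wins, the simulator opens it and returns $u_i$.

The simulation *fails* if two list entries coincide, or if either of the following happens while some index $i$ is hidden:

- a probe with $z(u_i)\ne g(z)$ is used, including in the call that opens $i$;
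- the expert $u_i$ is played, passed to $\mathsf{Val}$, or returned as unlisted.

The simulated run does not depend on $u_i$ until $i$ is opened. It involves at most $Q$ probes and experts in total. So the failure probability is at most

$$\frac{\nu^2}{2D}+\frac{\nu Q}{D}\le\frac{60Q^2}{D}<\frac14.$$

Without failure, the nominal objective of every index and every truly unlisted expert equals its real objective. The simulator's only extra candidates are hidden entries treated as unlisted, and none of these wins. Hence the real and simulated runs coincide.

**Regret.** The simulated loss in round $t$ is zero only if an index of tier at least $t$ is already open. In every call made before round $t$, all hidden indices of tier at least $t-1$ have the same nominal objective. They are therefore opened in increasing order. So zero loss in round $t$ requires all $r$ indices of tier $t-1$ to be open.

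At most $Q$ indices are ever opened, so this happens in at most $Q/r\le T/4$ rounds. The expected regret is at least $\frac34\cdot\frac34T>T/4$. ∎

## Appendix E: Lower Bounds for Prefix Probes

### E.1 A Hidden Ranking

Fix $K$ and $\lambda$ with $K\lambda+1\le n$. Divide the first $K\lambda$ bits of a string into $\lambda$-bit *symbols* $x^{(1)},\dots,x^{(K)}$. Let $c(x)$ denote the last bit of an expert $x$.

Draw independent uniform secrets $a_1,\dots,a_{2^K-1}\in\{0,1\}^\lambda$. Index $i$ has *depth* $j$ if it is an odd multiple of $2^{K-j}$.

Define the rank of $x$ by binary search. Start with $r=0$. For $j=1,\dots,K$, set $i=r+2^{K-j}$ and test whether $x^{(j)}=a_i$. If the test passes, set $r=i$. The final value is $\mathrm{rk}(x)$. It is the largest index of a passed test, or $0$ if none passes.

Define $\mathrm{rk}_t$ in the same way, except that all tests with index greater than $t$ fail.

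A string, either an expert or a prefix, *touches* $i$ if its symbol at the depth of $i$ is complete and agrees with $a_i$ in the first $\lambda-1$ bits. The definitions give the following facts.

- The function $\mathrm{rk}_t$ is at most $t$ and depends only on $a_1,\dots,a_t$.
- If $\mathrm{rk}(x)\le t$, then $\mathrm{rk}_t(x)=\mathrm{rk}(x)$.
- An expert that touches no index greater than $t$ has rank at most $t$.
- A string independent of $a_i$ touches $i$ with probability at most $2^{1-\lambda}$.

**Lemma E.1 (Masking).** *Let $f=\phi+\sum_z\alpha_zz$, where no probe in the sum touches an index greater than $t$. Suppose that for each $x$ with $\mathrm{rk}(x)>t$ there is a bit $c$ such that $\phi(x')=\phi(x)$ whenever $\mathrm{rk}(x')=t$ and $c(x')=c$.*

*Let $\tilde f$ agree with $f$ on $\{\mathrm{rk}\le t\}$, and let $\tilde x$ lexicographically minimize $(\tilde f(x),\mathrm{rk}_t(x),x)$. If $\tilde x$ touches no index greater than $t$, then $\tilde x$ lexicographically minimizes $(f(x),\mathrm{rk}(x),x)$.*

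*Proof.* Let $x$ minimize the second triple, and suppose $\mathrm{rk}(x)>t$. Let $i$ be the first index greater than $t$ whose test $x$ passes, and let $j$ be its depth. Just before this test the search has value $r=i-2^{K-j}$, and $r\le t<r+2^{K-j}$.

Let $x'$ copy the first $j\lambda-1$ bits of $x$ and flip the next bit, so that it fails test $i$. The remaining symbols can be chosen to add any integer in $[0,2^{K-j})$ to $r$. Choose them so that $\mathrm{rk}(x')=t$. Then choose the last bit so that $\phi(x')=\phi(x)$.

A prefix shorter than $j\lambda$ bits does not distinguish $x$ from $x'$. Any other prefix of either string touches $i$, so it is not in the sum. Hence $f(x')=f(x)$, contradicting the choice of $x$.

So both $x$ and $\tilde x$ have rank at most $t$. The two triples agree on such experts, which gives $x=\tilde x$. ∎

### E.2 Proof of Theorem 4.2

The regret bound is trivial if $M=0$. Otherwise, let $K$ be the least integer with $2^K-1\ge M$. Then $K\lambda+1\le n$, and there are fewer than $2M\le2Q$ secrets.

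**Instance.** Use $M$ epochs of $B=\lfloor T/M\rfloor$ rounds each, and set any remaining losses to zero. Each round in an epoch has an independent uniform label $y\in\{0,1\}$. Let $\beta_i$ be the majority label in epoch $i$, with ties going to $0$. A round of epoch $i$ with label $y$ has loss

$$\ell(x)=\begin{cases}|\beta_i-y|&\text{if }\mathrm{rk}(x)>i,\\ |c(x)-y|&\text{otherwise.}\end{cases}$$

The oracle breaks ties by smallest rank, then lexicographically.

**Simulation.** Assign each call to the epoch of the most recent round, or to epoch $1$ if no round has been played. In epoch $t$, simulate all losses and oracle answers with $\mathrm{rk}_t$ in place of $\mathrm{rk}$.

Since $\mathrm{rk}_t\le t$, epoch $t$ of the simulation never uses $\beta_t$. So each simulated play is independent of its round's label, and has expected loss $\frac12$.

Say the simulation *fails* if a string named in some epoch $t$ touches an index greater than $t$. Named strings are probes, plays, arguments of $\mathsf{Val}$ and answers of $\mathsf{Opt}$. The strings named before epoch $i$ number at most $Q$ and are independent of $a_i$. Thus the failure probability is at most

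$$2Q\cdot Q\cdot2^{1-\lambda}\le\frac1{32Q}.$$

In epochs $1,\dots,t$, an expert of rank greater than $t$ has the same losses as any expert of rank $t$ with last bit $\beta_t$. So, without failure, Lemma E.1 applies to every $\mathsf{Opt}$ call. All value queries and plays are also scored correctly. The real and simulated runs then coincide.

Since $T\le Q$, the learner's real expected loss is at least $MB/2-1/32$.

**Regret.** An expert with rank $2^K-1$ and last bit $\beta_M$ follows the majority label in every epoch. By Khintchine's inequality, a sum of $B$ independent random signs has expected absolute value at least $\sqrt{B/2}$. This expert's expected loss is therefore at most $M(B/2-\sqrt{B/8})$.

Using $B\ge T/(2M)$, the regret is at least

$$M\sqrt{B/8}-\tfrac1{32}\ \ge\ 0.32\,M\sqrt B\ \ge\ \tfrac15\sqrt{MT}.$$

If $M=T$, the middle expression exceeds $T/4$. So regret at most $T/4$ requires $2^{\lfloor(n-1)/\lambda\rfloor}\le T\le Q$. Since $\lambda\le3\log Q+8$, this gives

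$$(\log Q+1)(3\log Q+8)\ge n-1,$$

and hence $\log Q\ge\sqrt{n/3}-O(1)$. ∎

### E.3 Proof of Theorem 4.4

Consider an algorithm of cost at most $Q$. Set $K=\lceil\log(Q+2)\rceil$ and $\lambda=\lceil\log(128Q^3)\rceil$. Then $K\lambda+1\le n$ whenever $\log Q\le\sqrt{n/3}-C$, for a suitable constant $C$. There are fewer than $6Q$ secrets, and the top rank exceeds $Q$.

Let the row player's loss be $1$, $\frac12$ or $0$ according to whether $\mathrm{rk}(x)$ is less than, equal to or greater than $\mathrm{rk}(y)$. The game is symmetric and has value $\frac12$. Both best-response oracles break ties by smallest rank, then lexicographically.

Simulate call $t$ using $\mathrm{rk}_t$. Say the simulation *fails* if any of the following occurs:

- an input of call $t$ touches an index at least $t$;
- the answer to call $t$ touches an index greater than $t$;
- an output action touches an index greater than $Q$.

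For each $i$, the strings that could cause a failure by touching $i$ number at most $2Q$, and they are independent of $a_i$. So the failure probability is at most $6Q\cdot2Q\cdot2^{1-\lambda}<\frac14$.

Without failure, all actions supplied to call $t$ have rank less than $t$. All responses of rank at least $t$ have the same payoff against them. Lemma E.1 therefore shows that the real and simulated runs coincide.

The output is then supported on ranks at most $Q$, so it has loss $1$ against a top-ranked opponent. Thus, with probability at least $\frac34$, it is not $\frac14$-optimal. ∎
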